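# ON THE SLOWDOWN OF RESTARTED GMRES WITH LONG CYCLES FOR CONVECTION–DIFFUSION STENCILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A larger restart length can make restarted GMRES slower. We prove this, and identify the cause, for the five-point convection–diffusion stencil with grid-aligned wind and fixed cell Péclet number, as the number $n$ of grid lines grows. GMRES(1) reaches any fixed tolerance within $(C+o(1))n$ iterations for every real right-hand side, with $C$ independent of the tolerance. In contrast, near suitable piecewise constant sources a cycle of length $m\approx\mu n$, $\mu<1$, acts like a short cycle on a fixed coarse grid. For a dense $G_\delta$ set of ratios $\mu$ and sources, the quotient of the iteration counts of GMRES($m$) and GMRES(1) is therefore unbounded when first $n\to\infty$ and then the tolerance tends to zero. The statements on long cycles assume that the crosswind frequencies of the right-hand side are not exponentially small. For pure convection we also prove a slowdown on every fixed grid.

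**Key words.** restarted GMRES, restart length, convection–diffusion, five-point stencil, potential theory

**AMS subject classifications.** 65F10, 65N22, 31A15

## 1. Introduction.

The GMRES method [14] for a nonsingular system $Ax=b$ minimizes the residual norm over Krylov subspaces of growing dimension. To limit its cost, it is usually restarted every $m$ iterations, which gives GMRES($m$). From a given residual, a longer cycle always does at least as well as a shorter one. Over several cycles this order can be reversed, as observed by Eiermann, Ernst and Schneider [5] and studied on small examples by Embree [7].

Greenbaum, Pták and Strakoš [9] showed that full GMRES can follow any non-increasing convergence curve. Vecharynski and Langou [18] and Duintjer Tebbens and Meurant [4] obtained counterparts for GMRES($m$); see [15] for the block case. The systems built in [4] lose nothing by restarting at one particular length, so no longer cycle can do better. The authors of [4] point out that the reversal still lacks a proper explanation. They also report an observation of de Sturler that it occurs for ordinary five-point stencils, where the matrix cannot be tailored to the restart length.

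We study that situation. Consider $-\eta\Delta u+u_x=f$ on the unit square, with homogeneous Dirichlet conditions and mesh width $h=1/(n+1)$. After scaling, finite differences give

$$
A_n=T_n\otimes I+\tau I\otimes L_n,\qquad T_n=(1+\sigma)I-S_n-\sigma S_n^T,\qquad L_n=2I-S_n-S_n^T, \tag{1.1}
$$

where $S_n$ is the lower shift matrix of order $n$. Upwind differences correspond to $\sigma=\tau=\eta/(\eta+h)$. Central differences with $h\le2\eta$ correspond to $\sigma=(2\eta-h)/(2\eta+h)$ and $\tau=2\eta/(2\eta+h)$. We fix $0\le\sigma<1$ and $\tau\ge0$, and put $d=1+\sigma+2\tau$.

Full GMRES for such problems is analyzed in [8, 12], and its admissible behavior for tridiagonal Toeplitz matrices in [2]. For the restarted method, bounds based on the field of values [6] are weak here, since that set comes within $O(n^{-2})$ of the origin. The exact rates for GMRES(1) in [10] concern symmetric and shifted skew-symmetric matrices.

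Let $k_m(b,\varepsilon)$ be the total number of iterations that GMRES($m$) needs to reduce the residual norm by the factor $\varepsilon$. We show that for every $\varepsilon>0$,

$$
\limsup_{n\to\infty}\ \sup_{b\text{ real}}\ \frac{k_1(b,\varepsilon)}{n}\le\frac{2d}{1-\sigma}. \tag{1.2}
$$

The right-hand side does not depend on $\varepsilon$. This follows from a theorem on general contractions which uses no grid structure.

Long cycles behave differently. Let $m/n\to\mu<1$ and let the right-hand sides $b_n$ converge in $L^2$ to a source $f$. If $\tau>0$, assume also that $(b_n)$ is *rich*, a weak condition on its crosswind frequencies defined below. Our main result, Theorem 4.2, states that for a dense $G_\delta$ set of pairs $(\mu,f)$,

$$
\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\ \frac{k_m(b_n,\varepsilon)}{k_1(b_n,\varepsilon)}=\infty . \tag{1.3}
$$

The cause is a coarsening effect. Near suitable step functions, a long cycle converges to a GMRES cycle for the upwind scheme on a fixed number of strips. That coarse iteration generically never terminates, and each of its cycles costs about $\mu n$ iterations. The main difficulty is to prove that polynomials of degree $\mu n$ gain nothing from the fine structure of the residual.

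Section 2 treats the coarse iteration and pure convection. Section 3 proves the limit theorem for long cycles. Section 4 analyzes GMRES(1) and compares the two, and Section 5 lists what remains open. All data are real, the initial guess is zero, and arithmetic is exact. The letters $c,C$ denote positive constants whose values may change.

### 1.1. Notation and preliminaries.

We identify vectors in $\mathbb R^n$ and $\mathbb R^n\otimes\mathbb R^n$ with step functions on $(0,1)$ and $(0,1)^2$ with cells of side $1/n$, and we use the $L^2$ norm. This scaling does not affect GMRES. For $u\in L^2(0,1)$ we write $\hat u(t)=\int_0^1u(x)e^{-tx}dx$.

As in [12], we expand in the normalized sine eigenvectors of $L_n$. The $i$th coefficient of $b$ is a vector $b^{[i]}\in\mathbb R^n$, on which $A_n$ acts as $T_n+\gamma_iI$ with $\gamma_i=4\tau\sin^2(i\pi h/2)$. Likewise, $f^{[i]}\in L^2(0,1)$ is the coefficient of $\sqrt2\sin(i\pi y)$ in $f$.

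For $\lambda\in\mathbb C$ let $z=z(\lambda)$ solve $\lambda=1+\sigma-z-\sigma/z$ with $|z|\ge\sqrt\sigma$. Put $\rho=(1+\sqrt\sigma)/2$ and define the filled ellipses

$$
E=\{\lambda:|z|\le1\},\qquad E_0=\{\lambda:|z|\le\rho\}.
$$

The polynomials $\chi_j(\lambda)=\sum_{l=0}^jz^{j-l}(\sigma/z)^l$ satisfy $\chi_{j-1}(T_n)e_1=e_j$ for $j\le n$, and $\chi_n(T_n)=0$. To $u\in\mathbb R^n$ we attach

$$
R_u=\frac{1-\sigma}{n}\sum_{j=1}^nu_j\chi_{j-1}.
$$

Then $|R_u|\le\|u\|$ on $E$. If $u'=q(T_n)u$, then $\chi_n$ divides $qR_u-R_{u'}$, because $e_1$ is cyclic. If $u_n\to u$ weakly in $L^2$, then for each $t>0$,

$$
R_{u_n}\big((1-\sigma)t/n\big)\to\hat u(t), \tag{1.4}
$$

since $z=1-t/n+O(n^{-2})$ at this point.

A sequence $(b_n)$, indexed by any infinite set of integers, is **rich** if

$$
\sup_{0<\gamma<4\tau}\ \min_{1\le i\le n}\left(|\gamma-\gamma_i|+\frac1n\log\frac{\|b_n\|}{\max_{E_0}|R_{b_n^{[i]}}|}\right)\to0 . \tag{1.5}
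$$

It suffices to verify the convergence for each $\gamma$, since the minimum is 1-Lipschitz in $\gamma$. For $\tau=0$ every sequence is regarded as rich.

**Lemma 1.1.** *The grid samples of a bounded function $f$ are rich if $f$ is $C^1$ near the edge $x=0$ and $f(0,0)\ne0$. Any bounded sequence becomes rich almost surely when independent normal variables of standard deviation $n^{-p}$, $p>0$, are added to its entries.*

*Proof.* The matrix $T_n$ is triangular or diagonally similar to a symmetric matrix, and its spectrum lies in $E_0$. Hence

$$
(1-\sigma)|u_1|=n|e_1^TR_u(T_n)e_1|\le n\max_{E_0}|R_u|.
$$

It is thus enough to bound the first entries of the relevant $b_n^{[i]}$ below by a power of $n$. For samples, summation by parts shows that, as $i\pi h\to\theta\in(0,\pi)$,

$$
\sum_{l=1}^nf(h,lh)\sin(li\pi h)=\tfrac12\cot(\theta/2)\big(f(0,0)-(-1)^if(0,1)\big)+o(1).
$$

The leading term is nonzero for at least one parity of $i$. In the random case, each first entry is smaller than $n^{-p-4}$ in modulus with probability $O(n^{-7/2})$, and the Borel–Cantelli lemma applies. ∎

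The matrix $A_n$ has positive definite symmetric part. Since $T_n$ is a compression of a normal Laurent operator with spectrum $\partial E$, the field of values of $A_n$ lies in the convex set $\Omega=E+[0,4\tau]$.

Let $\Psi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disk, with $\Psi(\infty)=\infty$ and $\Psi(0)=1$. Near the origin $\partial\Omega$ coincides with $\partial E$, so $\Psi$ is analytic there. Define

$$
\kappa=-(1-\sigma)\Psi'(0).
$$

Comparing the Green functions of $E\subset\Omega\subset\{|\lambda-d|\le d\}$ gives $(1-\sigma)/d\le\kappa\le1$. For $\tau=0$ we have $\kappa=1$.

Besides basic potential theory [13], we use three known results.

* **(P1)** If $\varphi$ is analytic near $\Omega$, then $\|\varphi(A_n)\|\le C\max_\Omega|\varphi|$ with an absolute constant $C$ [3].
* **(P2)** Let $F_j$ be the Faber polynomial of $\Omega$, that is, the polynomial part of $\Psi^j$. Since $\partial\Omega$ is of class $C^{1,1}$, we have $F_j-\Psi^j\to0$ uniformly on $\partial\Omega$ [16].
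* **(P3)** Let $u_n$ be subharmonic in a domain, with $\limsup u_n\le0$ locally uniformly. If $\liminf\max_Ku_n\ge0$ for some compact subset $K$, then $u_n\to0$ in $L^1_{\rm loc}$. This follows from [11, Theorem 4.1.9] and the maximum principle.

## 2. The coarse iteration.

Fix integers $1\le M<N$. Let $X_N$ consist of the functions in $L^2((0,1)^2)$ that are independent of $x$ on each strip $(j-1)/N<x<j/N$. We write them as $f=(f_1,\dots,f_N)$ with $f_j\in L^2(0,1)$. The upwind operator $D=I-S_N$ acts on $X_N$. One cycle of GMRES($M$) for $D$ maps $f$ to

$$
\Phi f=\sum_{l=0}^Mc_lS_N^lf,\qquad\sum_{l=0}^Mc_l=1, \tag{2.1}
$$

where the real numbers $c_l$ minimize the norm. In particular, $(\Phi f)_1=c_0f_1$.

For $Y\in L^2(0,1)$, extended by zero, and with $f_0=0$, put

$$
(\partial f*Y)(x,y)=\sum_{j=0}^{N-1}(f_{j+1}-f_j)(y)\,Y(x-j/N).
$$

The first lemma shows that shifts by fractions of a strip do not improve on (2.1).

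**Lemma 2.1.** *Among the functions $f-\partial f*Y$ with $Y=0$ on $(M/N,1)$, the unique one of least norm is $\Phi f$.*

*Proof.* Fix $\xi\in(0,1/N)$. The values at $x=\xi,\xi+1/N,\dots$ form the vector

$$
f-\sum_{l=0}^{M-1}Y(\xi+l/N)\,S_N^lDf .
$$

The coefficients can be chosen independently for each $\xi$, and each of the resulting minimization problems is (2.1). ∎

We call $f\ne0$ **regular** if $f_1^{[i]}\neq0$ whenever $f^{[i]}\ne0$. We call it **persistent** if it is regular and $(\Phi^kf)_1\ne0$ for all $k$. All iterates of a persistent function are regular.

**Lemma 2.2.** *The persistent functions are dense in $X_N$.*

*Proof.* Let $\mathcal Y\subset L^2(0,1)$ be any finite-dimensional space containing a function with no vanishing sine coefficient. We show that almost every $f\in\mathcal Y^N$ is persistent. Clearly almost every such $f$ is regular.

Where $f_1\ne0$, the vectors $S_N^lDf$, $l<M$, are linearly independent, so $c_0$ is a rational function of $f$. It equals $1/(M+1)$ at $(f_1,0,\dots,0)$. Hence $Z=\{f:f_1=0\text{ or }c_0=0\}$ is a semialgebraic set of positive codimension.

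Outside $Z$ the map $\Phi$ is finite-to-one. To see this, write $g=\Phi f=q(D)f$ with $q(0)=1$. Since $q(1)=c_0\ne0$, the operator $q(D)$ is invertible. If $q(\theta)=0$, then $D(\theta I-D)^{-1}g$ lies in the complex span of $Df,\dots,D^Mf$, so

$$
\langle D(\theta I-D)^{-1}g,g\rangle=0 .
$$

The left-hand side is a rational function of $\theta$ determined by $g$. It is not identically zero, because $\langle Dg,g\rangle>0$. Thus $g$ leaves only finitely many choices for $q$, and hence for $f$.

Finite-to-one semialgebraic maps preserve dimension. For each $k$, the points whose orbit first meets $Z$ at step $k$ therefore form a null set. ∎

For $M=1$ and $N=2$, direct computation gives the persistent orbit

$$
(1,-1)\ \mapsto\ \tfrac15(2,1)\ \mapsto\ \tfrac4{25}(1,2)\ \mapsto\ -\tfrac2{25}(1,-1). \tag{2.2}
$$

For pure convection, the relation with the fine grid is exact. Let $n=\ell N$ and $m=\ell M$, and let $r$ be constant on the $N$ strips. The candidates for the next residual of GMRES($m$) applied to $I-S_n$ are the functions $r-\partial r*Y$, with $Y$ a fine-grid step function supported in $[0,M/N]$. The minimizer in Lemma 2.1 is among them, so the cycle returns $\Phi r$. This already gives a slowdown on fixed grids. Here $r_k$ denotes the residual after $k$ iterations in total.

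**Theorem 2.3.** *Let $A=I-S_n$ with $n\ge2$. For every $b\in\mathbb R^n$, GMRES(1) satisfies*

$$
\limsup_{k\to\infty}\|r_k\|^{1/k}\le(2/25)^{1/3}.
$$

*For every $m\le n/2$ there is a $b$ for which GMRES($m$) satisfies $\lim\|r_k\|^{1/k}=(2/25)^{1/(3m)}$.*

*Proof.* The vectors supported on a given number of trailing entries form an invariant subspace. For the second claim, take $n-2m$ zeros, then $m$ entries $1$, then $m$ entries $-1$, and use (2.2).

For the first claim let $n=2$ initially. Write $r=(x,y)$ and $t=1-y/x$. If $x=0$ or $t\in\{0,1\}$, the iteration terminates within three steps. Otherwise a step multiplies $x$ by $t/(1+t^2)$ and replaces $t$ by $1-1/t$, which is a map of order three. If the three values of $t$ have sum $e$, their second elementary symmetric function is $e-3$ and their product is $-1$. Three steps therefore multiply $r$ by

$$
-\frac1{(4-e)^2+(e+1)^2},
$$

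whose modulus is at most $2/25$.

In general we may assume that $b_1\ne0$, that $n\ge3$, and that the iteration does not terminate. The step lengths $\alpha_j=\langle Ar_j,r_j\rangle/\|Ar_j\|^2$ are at least $1/2$, because $2\langle Ar,r\rangle-\|Ar\|^2=\|r\|^2-\|S_nr\|^2\ge0$. Hence $r_k=p_k(S_n)b$, where

$$
p_k(w)=\prod_{j<k}(1-\alpha_j+\alpha_jw)=\sum_ja_jw^j
$$

has $k$ zeros in $[-1,1]$. Its $j$th derivative has $k-j$ zeros there. If $a_j\ne0$, summing their inverse squares gives

$$
k-j\le(j+1)^2(a_{j+1}/a_j)^2-(j+1)(j+2)\,a_{j+2}/a_j .
$$

Thus $a_j=o(|a_{j+1}|+|a_{j+2}|)$ as $k\to\infty$, and so $\|S_n^2p_k(S_n)e_1\|=o(\|p_k(S_n)e_1\|)$. Since $b$ is the image of $e_1$ under an invertible polynomial in $S_n$, also $\|S_n^2r_k\|=o(\|r_k\|)$.

The normalized residuals therefore approach the span of the last two coordinates. The three-step map is continuous and homogeneous, so $\limsup\|r_{k+3}\|/\|r_k\|\le2/25$. ∎

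## 3. Long restart cycles.

We return to (1.1) and allow residuals that are merely close to step functions in $L^2$. A polynomial of high degree can be huge where the residual has little frequency content, and could conceivably exploit this. The next lemma limits such growth. The energy estimate in its proof is inspired by the one behind the Beurling–Malliavin multiplier theorem [1].

On $E$ define the superharmonic function $\Sigma=-n\log\max(|z|,\rho)$.

**Lemma 3.1.** *Let $\mu_1<1$. Let $q$ have degree at most $\mu_1n$, and let $u'=q(T_n)u$ with $\|u\|,\|u'\|\le1$ and $u\neq0$. Let $V$ be the harmonic function in $E$ with the boundary values of $v=\frac12\log(1+|q|^2)$. Then*

$$
|qR_u-R_{u'}|\le C_0e^{V-\Sigma}\quad\text{on }E. \tag{3.1}
$$

*Moreover, with $U=\log((2+C_0)/|R_u|)$, every interior point $a$ of $E$ satisfies*

$$
U(a)\le c\,\Sigma(a)\quad\Longrightarrow\quad V(a)\le C\,U(a). \tag{3.2}
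$$

*The constants depend only on $\sigma$ and $\mu_1$.*

*Proof.* We have $|\chi_n|\ge(1-\sigma)/2$ on $\partial E$ and $|\chi_n|\le Ce^{-\Sigma}$ on $E$. The maximum principle for the polynomial $(qR_u-R_{u'})/\chi_n$ gives (3.1). It follows that $e^v|R_u|\le2+C_0e^{V-\Sigma}$, and hence

$$
W:=\min(V,\Sigma)\le U+G,\qquad G:=V-v. \tag{3.3}
$$

Here $U$ is nonnegative and superharmonic, while $W$ and $G$ are Green potentials. Denote the Riesz measures of the latter two by $\nu_W$ and $\nu_G$.

Put $x=V(a)/\Sigma(a)$. We first prove that, for a small constant $x_0<1$,

$$
x\le x_0\quad\Longrightarrow\quad V(a)\le CU(a). \tag{3.4}
$$

Transfer everything to the unit disk by a fixed conformal map, which extends analytically across the boundary. Let $g(w)=\log|(1-\bar aw)/(w-a)|$. Let $d\zeta$ be normalized arc length on the circle and $P_w(\zeta)=(1-|w|^2)/|\zeta-w|^2$. We can write $\Sigma(w)=\frac n2(1-|w|^2)\psi(w)$ with a fixed positive Lipschitz function $\psi$ on the closed disk. Define

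$$
\omega(w)=\frac{1-|a|^2}{n\,\psi(w)\,|1-\bar aw|^2},\qquad H(w)=\int P_w\,v\,\omega\,d\zeta .
$$

On the circle $n\psi\omega=P_a$, so $\int v\omega\,d\zeta\le CV(a)/n$. On the closed disk,

$$
\big|\omega(w)^{-1/2}-\omega(w')^{-1/2}\big|^2\le\frac{Cn}{1-|a|^2}|w-w'|^2. \tag{3.5}
$$

*Step 1: the degree bound.* We claim that

$$
\int H\,d\nu_G\le(\mu_1+Cx)V(a). \tag{3.6}
$$

Let $V^{\rm e}$ be the bounded harmonic extension of $v|_{\partial E}$ to the exterior of $E$. There $v\le V^{\rm e}+\mu_1n\log|z|$, with equality on $\partial E$. Comparing normal derivatives shows that the inward derivative of $G$ is at most

$$
\mu_1n\psi-\Lambda^{\rm i}v-\Lambda^{\rm e}v,
$$

where $\Lambda^{\rm i}$ and $\Lambda^{\rm e}$ are the nonnegative interior and exterior Dirichlet-to-Neumann operators. By Green's identity, $\int H\,d\nu_G$ is the integral of this derivative against $v\omega$. The first term contributes $\mu_1V(a)$.

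By Douglas' formula for the Dirichlet integral and conformal invariance, each of the two operators satisfies

$$
\int v\omega\,\Lambda v\,d\zeta=\iint(v_1\omega_1-v_2\omega_2)(v_1-v_2)\,\mathcal K(\zeta_1,\zeta_2)\,d\zeta_1d\zeta_2
$$

with $0\le\mathcal K\le C|\zeta_1-\zeta_2|^{-2}$. Subscripts indicate values at $\zeta_1$ and $\zeta_2$. Now

$$
(v_1\omega_1-v_2\omega_2)(v_1-v_2)=\big(v_1\sqrt{\omega_1}-v_2\sqrt{\omega_2}\big)^2-v_1v_2\,\omega_1\omega_2\big(\omega_1^{-1/2}-\omega_2^{-1/2}\big)^2 .
$$

Together with (3.5) this gives

$$
-\int v\omega\,\Lambda v\,d\zeta\le\frac{Cn}{1-|a|^2}\Big(\int v\omega\,d\zeta\Big)^2\le CxV(a),
$$

and (3.6) follows.

*Step 2: comparison with the Green function.* Fix $\delta>0$ with $(1+\delta)^3\mu_1<1$. We claim that for small $x_0$,

$$
g\le(1+\delta)^3H\quad\text{on }Z=\{V\ge\Sigma\}. \tag{3.7}
$$

Put $J=\Sigma\omega=\frac12(1-e^{-2g})$. Its explicit form gives $J\le C\Sigma/\Sigma(a)$, and Harnack's inequality gives $VJ\le2V(a)$. On $Z$ we therefore have $J^2\le Cx$, so $g\le(1+\delta)J$ there if $x_0$ is small.

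Next, (3.5) implies

$$
\frac1{\omega(\zeta)}\le\frac{1+\delta}{\omega(w)}+\frac{C_\delta\, n|\zeta-w|^2}{1-|a|^2}.
$$

Multiply by $\omega(w)\omega(\zeta)v(\zeta)P_w(\zeta)$ and integrate over the circle. The result is $\omega V\le(1+\delta)H+C_\delta xJ$. On $Z$ the left-hand side is at least $J$, so $J\le(1+\delta)^2H$ for small $x_0$. This proves (3.7).

*Step 3: reciprocity.* Let $\Gamma=\min(g,(1+\delta)^3H)$, a Green potential with Riesz measure $\nu_\Gamma$. The measure $\nu_W$ is supported in $Z$, where $\Gamma=g$. Since $x<1$, the symmetry of the Green function and (3.3) give

$$
V(a)=W(a)=\int\Gamma\,d\nu_W=\int W\,d\nu_\Gamma\le\int U\,d\nu_\Gamma+\int\Gamma\,d\nu_G .
$$

The first integral on the right is at most $U(a)$. Indeed, $\Gamma\le g$ and the same symmetry give this bound for each potential $\min(U,j\Sigma)$, and we let $j\to\infty$. By (3.6),

$$
V(a)\le U(a)+(1+\delta)^3(\mu_1+Cx_0)V(a).
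$$

For small $x_0$ this proves (3.4).

*Step 4: removing the assumption on $x$.* Replace $(q,u')$ by $(tq,tu')$ with $0\le t\le1$. The hypotheses persist, $U$ is unchanged, and $x=x(t)$ is continuous with $x(0)=0$. If $U(a)\le c\Sigma(a)$ with $c$ small, then (3.4) shows that $x(t)\le x_0$ implies $x(t)\le x_0/2$. Hence $x(1)\le x_0$, and (3.2) follows. ∎

We can now identify the limit of a long cycle.

**Theorem 3.2.** *Let $m/n\to\mu\in(0,1)$ with $\kappa\mu=M/N$. Let $f\in X_N$ be regular, and let $(b_n)$ be a rich sequence converging to $f$ in $L^2$. Let $b_n'$ be the residual after one cycle of GMRES($m$) applied to $A_n$ and $b_n$. Then $b_n'\to\Phi f$ in $L^2$. If $(\Phi f)_1\ne0$, then $(b_n')$ is again rich.*

*Proof.* Scale so that $\|b_n\|\le1$. It suffices to show that every subsequence has a further subsequence for which the conclusions hold. In particular, we may assume that $b_n'$ has a weak limit $f'$.

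*Step 1: an upper bound for the norm.* Put $s=n\lambda/(1-\sigma)$ and $B=nA_n/(1-\sigma)$. Let $\kappa j/n\to t>0$. By (P2), $F_j(\lambda)-e^{-ts}$ is bounded on $\partial\Omega$ and tends to zero uniformly on the parts where $s$ is bounded. The maximum principle and (P1) give

$$
\|(F_j(A_n)-e^{-tB})(I+B)^{-1}\|\to0 .
$$

Let $u_n$ be the samples of a smooth compactly supported function $u$. Then $\|Bu_n\|$ is bounded. The matrix $e^{-tB}$ is the transition matrix of a random walk that is killed at the boundary. The walk has drift $(-1,0)$ and variance $O(1/n)$, so $e^{-tB}u_n\to u(x-t,y)$ by the law of large numbers and dominated convergence.

The matrices $F_j(A_n)$ are uniformly bounded by (P1). By density, $F_j(A_n)b_n\to f(x-t,y)$, where $f$ is extended by zero. Now take $j_l=\lfloor lm/M\rfloor$ and the coefficients in (2.1). The polynomial $\sum_lc_lF_{j_l}/F_{j_l}(0)$ is admissible for the cycle, and $F_{j_l}(0)\to1$. Therefore

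$$
\limsup\|b_n'\|\le\|\Phi f\|. \tag{3.8}
$$

*Step 2: growth of the residual polynomial.* Write $b_n'=q_n(A_n)b_n$, with $q_n$ real, of least degree, and $q_n(0)=1$. Let $V_{n,i}$ be the function $V$ of Lemma 3.1 for $q=q_n(\cdot+\gamma_i)$ and $u=b_n^{[i]}$.

Fix $i$ with $f^{[i]}\ne0$, and put $a=(1-\sigma)t/n$. Then $\Sigma(a)\to t$. By (1.4), $R_u(a)\to\widehat{f^{[i]}}(t)$, and regularity gives $t\,\widehat{f^{[i]}}(t)\to f_1^{[i]}\neq0$ as $t\to\infty$. So for every sufficiently large fixed $t$, (3.2) yields

$$
\limsup_{n\to\infty}V_{n,i}(a)\le C\log t . \tag{3.9}
$$

By Harnack's inequality, $V_{n,i}\le Cn(\log t)/t$ for large $n$ on each compact subset of the interior of $E$. Since $t$ is arbitrary, $V_{n,i}=o(n)$ there.

For $0<\gamma<4\tau$, richness provides indices $i_n$ with $\gamma_{i_n}\to\gamma$, and points of $E_0$ at which $U=o(n)$. Hence (3.2) and Harnack's inequality also give $V_{n,i_n}=o(n)$ on compact subsets of the interior of $E$.

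The interiors of $E$ and of these translates $E+\gamma$ cover the interior of $\Omega$. Thus

$$
\limsup\tfrac1n\log|q_n|\le0\quad\text{locally uniformly in the interior of }\Omega. \tag{3.10}
$$

The Bernstein–Walsh inequality, applied to slightly smaller homothetic copies of $\Omega$, now gives

$$
\log|q_n|\le\mu n\log|\Psi|+o(n) \tag{3.11}
$$

uniformly on compact subsets of $\mathbb C$. Here $\log|\Psi|$ is taken to be zero on $\Omega$.

*Step 3: an entire limit.* For small $\delta$ consider the region $\{|\lambda|<\delta\}\setminus E$. The harmonic functions $\log|\Psi|$ and $\log|z|$ vanish on the same analytic arc, and their ratio equals $\kappa$ at the origin. So $\log|\Psi|\le(\kappa+C\delta)\log|z|$ in this region. With $v$ and $V^{\rm e}$ as in the proof of Lemma 3.1, the function

$$
v-V^{\rm e}-(\kappa+C\delta)\mu n\log|z|
$$

is subharmonic there. It vanishes on the elliptic part of the boundary, and by (3.11) it is at most $o(n)$ on the circular part. The circular part has harmonic measure $O_\delta(a)$ at $-a$. Hence the function is at most $o(1)$ at $-a$.

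The harmonic measures of $\partial E$ seen from $a$ and from $-a$ both have densities comparable to $a/(a^2+|\lambda|^2)$. Thus $V^{\rm e}(-a)\le CV_{n,i}(a)$. Using (3.9) and letting $\delta\to0$, we obtain

$$
\limsup_{n\to\infty}\log|q_n(\gamma_i-a)|\le\kappa\mu t+C\log t . \tag{3.12}
$$

Every zero $\theta$ of $q_n$ has positive real part. Indeed, removing the factor $1-\lambda/\theta$ writes $b_n'=w-A_nw/\theta$ with $w\ne0$. Since $b_n'\perp A_nw$, we have $\langle w,A_nw\rangle=\|A_nw\|^2/\theta$, and the left-hand side has positive real part.

Consequently $q_n(-\lambda)$ has nonnegative coefficients, and $|q_n(\lambda)|\le q_n(-|\lambda|)$. By (3.12), and because $\gamma_i=O(n^{-2})$, the functions $q_n((1-\sigma)s/n)$ form a normal family. Along a subsequence they converge to an entire function $Q$ of exponential type at most $\kappa\mu$, with $Q(0)=1$. The function $p(s)=(1-Q(s))/s$ is entire and has type at most $\kappa\mu$ as well.

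*Step 4: identification of $f'$.* Passing to the limit in (3.1) at the point $a$, and using (3.9), we find that as $t\to+\infty$,

$$
Q(t)\widehat{f^{[i]}}(t)-\widehat{f'^{[i]}}(t)=O(t^Ce^{-t}),\qquad Q(t)=O(t^C). \tag{3.13}
$$

Since $f_1^{[i]}\ne0$, the equation $f^{[i]}-f'^{[i]}=\partial f^{[i]}*Y$ on $(0,1)$ can be solved strip by strip for $Y\in L^2(0,1)$. The Laplace transform of $\partial f^{[i]}$ is $t\widehat{f^{[i]}}(t)+O(e^{-t})$, which tends to $f_1^{[i]}$. The part of the convolution beyond $x=1$ has transform $O(e^{-t})$. Hence (3.13) gives

$$
\hat Y(t)-p(t)=O(t^Ce^{-t}).
$$

Take Laplace transforms once more, over $0<t<\infty$ and with variable $\zeta$. The transform of $\hat Y-p$ is analytic for $\operatorname{Re}\zeta>-1$. That of $p$ continues analytically to $|\zeta|>\kappa\mu$ and vanishes at infinity. Their sum is

$$
\int_0^1\frac{Y(x)}{\zeta+x}\,dx ,
$$

which therefore continues analytically across the interval $(-1,-\kappa\mu)$. By Stieltjes inversion, $Y=0$ on $(\kappa\mu,1)$. The transform of $\hat Y-p$ is then entire and vanishes at infinity, so $\hat Y=p$. In particular, $Y$ does not depend on $i$.

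It follows that $f-\partial f*Y$ is the orthogonal projection of $f'$ onto the sine modes present in $f$. Lemma 2.1 and (3.8) give

$$
\|\Phi f\|\le\|f-\partial f*Y\|\le\|f'\|\le\liminf\|b_n'\|\le\limsup\|b_n'\|\le\|\Phi f\| .
$$

Thus $f'=\Phi f$, and the convergence is strong.

*Step 5: richness.* Suppose that $(\Phi f)_1=c_0f_1\ne0$. Then $Q(t)\to c_0\ne0$ by (3.13). For large fixed $t$ and large $n$, the nonnegative superharmonic function $V_{n,i}-\log|q_n(\cdot+\gamma_i)|$ is therefore at most $C\log t$ at $a$.

On $E\setminus E_0$ this function is at least $\log|z|/\log\rho$ times its minimum over $E_0$. That minimum is thus at most $Cn(\log t)/t$, and so it is $o(n)$. By (3.10) and (P3), $\frac1n\log|q_n|\to0$ in $L^1_{\rm loc}$ in the interior of $\Omega$.

Take $\gamma$ and $i_n$ as in Step 2, and put $u=b_n^{[i_n]}$. By (P3), also $\frac1n\log|R_u|\to0$ in $L^1(E_0)$. Hence $|q_n(\cdot+\gamma_{i_n})R_u|\ge e^{-o(n)}$ at some point of $E_0$. At that point the right-hand side of (3.1) is at most $e^{o(n)}\rho^n$. So $|R_{u'}|\ge e^{-o(n)}$ there, and $(b_n')$ is rich. ∎

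The theorem allows any rich approximating sequence. Its conclusion is therefore stable under perturbations of the source and of the restart length.

**Corollary 3.3.** *Let $f^0\in X_N$ be persistent, and let $\kappa\mu_0=M/N$ with $\mu_0<1$. For each $K\ge1$ and $\beta>0$ there is a neighborhood of $(\mu_0,f^0)$ in $(0,1)\times L^2$ with the following property. If $(\mu,f)$ lies in it, $m/n\to\mu$, and $b_n\to f$ is rich, then the GMRES($m$) residuals satisfy*

$$
\limsup_{n\to\infty}\|r_{Km}-\Phi^Kf^0\|\le\beta .
$$

*Proof.* Otherwise there are pairs tending to $(\mu_0,f^0)$, each with a rich sequence for which the error exceeds $\beta$ infinitely often. From the $j$th sequence choose such an index $n_j>n_{j-1}$. Take it so large that the expression in (1.5), $\|b_n-f\|$ and $|m/n-\mu|$ are all below $1/j$. The chosen vectors form a rich sequence converging to $f^0$, and the ratios converge to $\mu_0$. Applying Theorem 3.2 $K$ times gives a contradiction. ∎

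## 4. Relation with GMRES(1).

We now show that GMRES(1) has no such slow phase. Suppose that a contractive stationary iteration has become exponentially accurate after $L$ steps. Then GMRES(1) reaches any fixed tolerance within about $2L$ steps.

**Theorem 4.1.** *For all $c,\delta,\varepsilon\in(0,1)$ there is an $L_0$ with the following property. Let $P$ be a real matrix of any order such that $\|P\|\le1$ and $\|P^L\|\le e^{-cL}$ for some $L\ge L_0$. Then GMRES(1) applied to $A=I-P$ satisfies*

$$
k_1(b,\varepsilon)\le(2+\delta)L\qquad\text{for every real }b.
$$

*Proof.* Let $\|b\|=1$ and $K=\lfloor(2+\delta)L\rfloor$, and suppose that $\|r_K\|>\varepsilon$. We derive a contradiction for large $L$. All constants depend only on $c,\delta,\varepsilon$.

As in Theorem 2.3, the step lengths satisfy $\alpha_k\ge1/2$. Put

$$
\Delta_k=\|r_k\|^2-\|r_{k+1}\|^2=\alpha_k^2\|Ar_k\|^2 .
$$

*Step 1: an energy inequality.* For every vector $u$ and real $\alpha$,

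$$
\|u-\alpha Au\|^2=(1-\alpha)\|u\|^2+\alpha\|Pu\|^2+(\alpha^2-\alpha)\|Au\|^2 .
$$

Apply this to $u=P^jr_k$, and sum over $0\le j<\ell$ and $k\le K$. Since $\sum\Delta_k\le1$, we get

$$
\sum_{k\le K}\alpha_k\big(\|r_k\|^2-\|P^\ell r_k\|^2\big)\le2\ell . \tag{4.1}
$$

The choice $\ell=L$ gives $\sum_{k\le K}\alpha_k\le4L/\varepsilon^2$ for large $L$.

Now set $\vartheta=\delta\varepsilon^2/80$ and $\ell=\lceil4\vartheta L\rceil$. By (4.1), the nonnegative numbers $\|r_k\|^2-\|P^\ell r_k\|^2+\ell\Delta_k$ have sum at most $5\ell$. For some $k$ with $2L\le k\le K$, this number is at most $5\ell/(\delta L)\le\varepsilon^2/2$. We fix this $k$. Then

$$
\|P^\ell r_k\|\ge\varepsilon/\sqrt2,\qquad\Delta_k\le1/\ell . \tag{4.2}
$$

*Step 2: a scale at which large steps are harmless.* Choose $s_0\in(0,1/2]$ with $1-s_0\ge e^{-c/4}$, and put $\mathcal E(s)=\sum_{j\le K}\log(1+\alpha_j^2s^2)$. Then

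$$
\int_0^\infty\mathcal E(s)\,\frac{ds}{s^2}=\pi\sum_{j\le K}\alpha_j\le\frac{4\pi L}{\varepsilon^2}.
$$

Hence $\mathcal E(s)\le\vartheta Ls$ for some $s\in[s_1,s_0]$, where $s_1=s_0\exp(-4\pi/(\vartheta\varepsilon^2))$.

Let $w=(1-s)e^{\mathrm i\phi}$ and $\xi=|1-e^{\mathrm i\phi}|$. For $\alpha\ge1/2$, Bernoulli's inequality gives

$$
|1-\alpha+\alpha w|^2\le1-s+\alpha^2(s^2+\xi^2)\le(1-s)(1+\alpha^2s^2)^{2(1+\xi^2/s^2)} .
$$

Put $p_i(w)=\prod_{i\le j<k}(1-\alpha_j+\alpha_jw)$ and $\beta=\vartheta L/s$. On the circle $|w|=1-s$ we obtain

$$
|p_i(w)|\le(1-s)^{(k-i)/2}\exp(\vartheta Ls+\beta\xi^2). \tag{4.3}
$$

*Step 3: a low-frequency filter.* By Sz.-Nagy's theorem [17], there is a unitary operator $\mathcal U$ on a larger Hilbert space such that $\Pi\,\mathcal U^ju=P^ju$ for $j\ge0$. Here $u$ is any vector of the original space and $\Pi$ is the orthogonal projection onto that space. With $J=\lceil16/(s_1\varepsilon^2)\rceil$, define

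$$
F(w)=\varphi\big(\beta(2-w-1/w)\big),\qquad\varphi(t)=e^{-t}\sum_{j=0}^J\frac{t^j}{j!}.
$$

For $t\ge0$ we have $0\le1-\varphi(t)\le\min(1,t/J)$, by Markov's inequality for a Poisson variable. Also $\|(I-\mathcal U)r_k\|^2=2\langle Ar_k,r_k\rangle\le4\Delta_k$. The spectral theorem and (4.2) give

$$
\|r_k-F(\mathcal U)r_k\|^2\le\frac{4\beta}{J\ell}\le\frac{\varepsilon^2}{16}. \tag{4.4}
$$

On $|w|=1-s$ we have $\operatorname{Re}(2-w-1/w)\ge\xi^2-2s^2$. By (4.3) and Cauchy's estimate, the $j$th Laurent coefficient of $w^\ell F(w)p_i(w)$ has modulus at most

$$
CL^J(1-s)^{\ell+(k-i)/2-j}e^{3\vartheta Ls}\le CL^Je^{-\vartheta Ls}(1-s)^{(k-i)/2-j}. \tag{4.5}
$$

*Step 4: the filtered residual is small.* Put $y_i=(\mathcal U-P)r_i$. Then $\|y_i\|\le2$ and $\Pi\,\mathcal U^jy_i=0$ for $j\ge0$. Moreover,

$$
r_k=p_0(\mathcal U)b-\sum_{i<k}\alpha_i\,p_{i+1}(\mathcal U)y_i .
$$

Apply $\Pi\,\mathcal U^\ell F(\mathcal U)$ and expand in Laurent series. In the terms containing $y_i$ only negative powers survive. By (4.5) and the bound on $\sum\alpha_i$, these terms contribute at most $CL^{J+1}e^{-\vartheta Ls_1}$.

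For the term containing $b$, use $\|\Pi\,\mathcal U^jb\|\le1$ when $j<L$. When $j\ge L$, use $\|P^j\|\le e^{-cj/2}\le(1-s)^{2j}$. Because $k\ge2L$, (4.5) bounds this term by $CL^Je^{-\vartheta Ls_1}$.

Together with (4.4), this gives

$$
\|P^\ell r_k\|=\|\Pi\,\mathcal U^\ell r_k\|\le\varepsilon/4+CL^{J+1}e^{-\vartheta Ls_1},
$$

which contradicts (4.2) for large $L$. ∎

Combining the two analyses gives the main result.

**Theorem 4.2.** *Consider the matrices (1.1) with fixed $0\le\sigma<1$ and $\tau\ge0$.*

1. *For every $\varepsilon>0$, GMRES(1) satisfies (1.2).*
2. *For every $K$ there is an open dense set $\mathcal G_K\subset(0,1)\times L^2((0,1)^2)$ with the following property. For each $(\mu,f)\in\mathcal G_K$ there is an $\varepsilon>0$ such that, whenever $m/n\to\mu$ and $b_n\to f$ is rich,*
$$
k_m(b_n,\varepsilon)>Km\qquad\text{for all large }n .
$$
*If $\kappa\mu$ is rational, the set $\{f:(\mu,f)\in\mathcal G_K\}$ is itself open and dense in $L^2$.*
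3. *For $(\mu,f)$ in the dense $G_\delta$ set $\bigcap_K\mathcal G_K$, relation (1.3) holds whenever $m/n\to\mu$ and $b_n\to f$ is rich.*

*Proof.* The matrix $P=I-A_n/d$ is nonnegative with row and column sums at most one, so $\|P\|\le1$. The row and column sums of $P^L$ are survival probabilities of random walks on the grid. These walks drift by $(1-\sigma)/d$ cells per step along the $x$-axis. For $L=\lceil(1+\delta)dn/(1-\sigma)\rceil$, Hoeffding's inequality bounds the sums by $e^{-cL}$, and hence $\|P^L\|\le e^{-cL}$. Scaling the matrix does not change the residuals. So Theorem 4.1 gives the first assertion as $\delta\to0$.

For the second, consider all $\mu_0<1$, all representations $\kappa\mu_0=M/N$ (not necessarily in lowest terms), and all persistent $f^0\in X_N$. Let $\mathcal G_K$ be the union of the open neighborhoods given by Corollary 3.3 with $\beta=\frac12\|\Phi^Kf^0\|$. In such a neighborhood $\liminf\|r_{Km}\|\ge\beta>0$, which provides $\varepsilon$. The union of the spaces $X_{\ell N}$, $\ell\ge1$, is dense in $L^2$. Both density statements therefore follow from Lemma 2.2.

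The intersection of the sets $\mathcal G_K$ is dense by Baire's theorem. On it, the lower limit in (1.3) is at least $K\mu(1-\sigma)/(2d)$ for every $K$, once $\varepsilon$ is small enough. ∎

Full GMRES never needs more iterations than GMRES(1). For these sources and small tolerances, both extreme choices of the restart length are thus far better than the intermediate choice $m\approx\mu n$.

Some sources must be excluded. For $\sigma=\tau=0$ and $b_n$ the vector of ones, every iteration shifts the residual by one cell, whatever the restart length. Restarting then costs nothing, as for the systems in [4, Theorem 4.1].

We close with an explicit example. Let $f=1$ for $x<1/2$ and $f=-1$ for $x\ge1/2$. Its samples $b_n$ are rich by Lemma 1.1. Suppose that $\kappa>1/2$ and let $m/n\to1/(2\kappa)$. By (2.2) and Theorem 3.2,

$$
\lim_{n\to\infty}\frac{\|r_{3jm}\|}{\|b_n\|}=\Big(\frac2{25}\Big)^j\qquad\text{for every }j .
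$$

So on fine grids GMRES($m$) needs of the order of $n\log(1/\varepsilon)$ iterations, while GMRES(1) needs $O(n)$.

For instance, upwind differences with $h=10\eta$ give $\sigma=\tau=1/11$ and $\kappa\ge5/7$. With the tolerance $10^{-8}$, GMRES(1) needs at most $(2.8+o(1))n$ iterations. Since $(2/25)^7>10^{-8}$, GMRES($m$) needs more than 21 cycles, that is, at least $(10.5-o(1))n$ iterations. By Corollary 3.3, more than 21 cycles are also needed for every rich approximation of any source sufficiently close to $f$ in $L^2$, including smooth sources.

## 5. Conclusion.

For the five-point stencil with grid-aligned wind, the slowdown caused by long cycles is generic in the sense of Theorem 4.2, and no constant factor bounds it. Near a dense set of sources, a cycle whose length is proportional to the number of grid lines acts like a cycle on a fixed coarse grid. It then inherits the slow convergence of that grid. GMRES(1) removes the residual, up to any fixed tolerance, within about twice the transit time.

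Several questions remain open. Apart from Theorem 2.3, the results are asymptotic in $n$ at fixed tolerance, and the proofs give no realistic estimate of the grid size required. The logarithmic dependence on the tolerance is established for the explicit example, whereas for generic sources we prove only unbounded growth. Restart lengths with $2\le m=o(n)$ are covered only by Theorem 2.3. Finally, Theorem 4.1 does not require a grid-aligned wind, but our analysis of long cycles does.
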